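# WHAT A TEMPERATURE BUYS: A SHUFFLED LABEL GEOMETRY CAN BEAT ONE-HOT, BY AT MOST A FACTOR OF FOUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At a fixed softmax temperature, no label geometry beats the one-hot code on average over its labellings. Measurements, however, refit the temperature for each geometry. We ask how much that one fitted number can buy for a geometry whose labels have been shuffled, and find the sharp constants. For every task, geometry and number of classes $n$, the one-hot log loss is at most four times the mean loss over labellings. Four is best possible, even for a ridge scored on its own training sample. As the loss grows, the best constant becomes three. Hence the largest gain over one-hot is $\frac23\log_2 n+O(\log\log n)$ bits: on some tasks one-hot collects less than one bit while a shuffled geometry collects two thirds of the label. If the classes are balanced and the scores calibrated, the gain is $O(\log\log n)$.

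## 1 INTRODUCTION

**A shuffled geometry should know nothing about the labels.** Anonymous (2026) regress frozen features onto $n$ label points and decode by a softmax over squared distances. They value an arrangement of points by its mean information gain over all $n!$ labellings, which form its *fibre*. Their Theorem 1 says that at fixed temperature this mean never exceeds the gain of the one-hot simplex. They call the shortfall the *rent*.

**The temperature is fitted after the shuffle.** Their measurements use a second, *canonical* convention, in which every geometry gets its own temperature. They note that concavity can then fail, and report positive rent as a prediction confirmed in their data. A single parameter might be expected to change little. But a labelling that happens to suit the task can sharpen its forecast, while one that does not can flatten it. We ask what that option is worth.

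**Contributions.** (1) **A ceiling that survives the refit (Section 3).** Shuffling divides the one-hot loss by at most four, and by at most three in the limit of large loss. (2) **Tasks that reach both constants (Section 4).** Positivity of the canonical rent therefore fails in general, already at $n=3$, and we determine the worst failure in bits to leading order. (3) **A condition that restores the old ceiling to leading order (Section 3).** Calibrated scores and balanced classes suffice.

**Scope.** The results are worst-case theorems about the decoder of Anonymous (2026). They contradict neither that paper's theorem nor its measurements. Appendix A holds the proofs and Appendix B the earlier work.

## 2 The measure: the loss at the best temperature, and its fibre mean

**A task supplies scores, and a geometry turns them into leads.** A *task* is a finite set of texts $t$ with weights $w_t>0$ summing to one, labels $y_t\in\{1,\dots,n\}$, and scores $g_t\in\mathbb R^n$ whose entries sum to one. The scores stand for the outputs of a ridge with intercept, fitted to one-hot targets. The task is *balanced* if each class has weight $1/n$, as under macro averaging.

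A *geometry* is a list of Euclidean points $z_1,\dots,z_n$, in any dimension, with Gram matrix $K$. Its prediction is $\hat y_t=\sum_i g_{ti}z_i$. The *lead* of label $j$ over the true label is

$$m_{tj}=\|\hat y_t-z_{y_t}\|^2-\|\hat y_t-z_j\|^2, \tag{1}$$

which is linear in $K$. For the one-hot code, $K=I$ and $m_{tj}=2(g_{tj}-g_{ty_t})$.

**Every labelling gets its own temperature.** Let $K_\pi$ be the geometry relabelled by a uniformly random permutation $\pi$. In nats, put

$$L(K)=\inf_{\beta\ge0}\sum_t w_t\ln\sum_j e^{\beta m_{tj}},\qquad \bar L(K)=\mathbb E_\pi L(K_\pi),\qquad L_s=L(I). \tag{2}$$

All three lie in $[0,\ln n]$. They are unchanged by translating or rescaling the points, so no normalisation is needed. A loss $L$ corresponds to an information gain of $(\ln n-L)/\ln2$ bits. We call $L_s-\bar L(K)$ the *overshoot*; it is minus the rent.

**The lower bounds cover every rule for choosing the temperature.** Any rule, including a fit on training data, gives $K_\pi$ a loss of at least $L(K_\pi)$. The comparator is always one-hot at its best temperature.

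**Two classes of tasks get separate statements.** A task is *in-sample* if it is an equally weighted sample, with equal class sizes, whose scores are the fitted values of a ridge on that same sample. With a copy of the sample held out, equation 2 is the canonical convention with an unrestricted range of temperatures. A task is *calibrated* if, among the texts with any given score vector $g$, label $j$ carries the fraction $g_j$ of the weight.

## 3 Theory: three ceilings, with constants four, three and one

**The one-hot code is always within a factor of four.** The bound needs no hypothesis on dimension, rank, balance or size of the scores.

**Theorem 1** (factor four)**.** *For every task and geometry, $L_s\le4\bar L(K)$.*

The proof reads $L_s$ as a maximum entropy. In that dual problem, the errors of one-hot pay for the uncertainty on the texts it gets right. We match each such cost with each error. A match involves at most four labels, and among the cyclic shifts of those labels at least one keeps it affordable.

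**A large loss lowers the constant to three.**

**Theorem 2** (factor three)**.** *For every task and geometry,*
$$\bar L(K)\ \ge\ \tfrac13L_s-8\ln(L_s+2)-5 .$$

A large entropy means that the true label has many rivals, and the dual problem may use whichever of them is cheapest. This removes one of the four labels from the match. A longest-monotone-subsequence argument finds the cheap rival.

**Calibration lowers it to one.**

**Theorem 3** (factor one)**.** *There is an absolute constant $A$ such that, for every balanced calibrated task and every geometry,*
$$\bar L(K)\ \ge\ L_s-A\ln(L_s+2).$$

Here either the errors of one-hot are so light that it is already near the Bayes loss, or they are spread over so many labels that almost no labelling avoids them.

## 4 Results: tasks that reach the constants

**Neither four nor three can be lowered.**

**Theorem 4** (sharpness)**.** *Let $n\ge3$ and $q_n=\sum_{r=1}^n\frac{r(r-1)^2}{n^2(n-1)^2}$, so that $q_3=7/18$ and $q_n\to1/4$.*

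*(a) For every $\zeta>0$, some in-sample task and some geometry have $L_s>0$ and $\bar L\le(q_n+\zeta)L_s$.*

*(b) Some balanced task with scores in $[-2,2]$ and some geometry have $L_s>\ln(n/2)$ and $\bar L<\frac13\ln n$.*

*(c) There are geometries with equal radii, arbitrarily close to the simplex, whose overshoot on some in-sample task is at least $\frac12\ln n-O\!\left(\frac{\ln n}{n}\right)$.*

Each task contains one rare, misleading text that forces one-hot to a high temperature. About half the labellings decode that text correctly and can then be fully confident. In (a) and (b) the points lie at widely separated scales, so the other labellings give up only the scales at or below that of their error.

**In bits, the answer is two thirds of the label.** Theorem 2, the bound $L_s\le\ln n$ and Theorem 4(b) give the following.

**Corollary 5.** *The supremum of the overshoot over balanced tasks and geometries with $n$ classes is $\frac23\ln n+O(\ln\ln n)$.*

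| temperature and task | largest ratio $L_s/\bar L$ | largest overshoot (nats) |
|---|---|---|
| fixed, any task (Anonymous, 2026) | 1 | 0 |
| refit, any task | 4; tends to 3 as $L_s\to\infty$ | $\frac23\ln n+O(\ln\ln n)$ |
| refit, in-sample | 4 | at least $\frac12\ln n-o(1)$ |
| refit, balanced and calibrated | tends to 1 as $L_s\to\infty$ | $O(\ln\ln n)$ |

Table 1: **What refitting the temperature can buy.** "Largest" means the supremum.

**One further binary choice destroys every such factor.** In Theorem 4(a), each labelling has zero loss under either the geometry used there or the same geometry with its scales reversed. Choosing between those two after the shuffle gives mean loss zero, while $L_s>0$. So Theorem 1 depends on the fitted parameter being a temperature.

## 5 Conclusion

Once the temperature is refit, the simplex is a ceiling only up to a factor, and that factor is exactly four. A fitted temperature can move bits that depend on who sits where into the fibre mean, where they are counted as arrangement gain.

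**Three points remain open.** For in-sample tasks, we place the coefficient of $\ln n$ in the largest overshoot only between $1/2$ and $2/3$. We do not know whether the logarithmic term in Theorem 2 is needed. Nor do we know whether a balanced calibrated task can have any positive overshoot.

## A PROOFS, IN THE ORDER OF THE BODY

### A.1 A swap identity and a duality underlie all three ceilings

The $n$ points, counted with multiplicity, are *sites*. From now on $z_i$ denotes the site given to label $i$ by the random labelling. A *rival* of text $t$ is a label $j\neq y$, where $y=y_t$. For $a=(t,j)$ put $\Delta_a=g_{tj}-g_{ty}$ and $W_a=\|z_j-z_y\|^2$. Expanding equation 1 gives

$$m_a=\langle2\hat y_t-z_y-z_j,\ z_j-z_y\rangle=\Delta_aW_a+N_a, \tag{3}$$

$$N_a=\Big\langle2\sum_{i\ne y,j}g_{ti}z_i+(g_{ty}+g_{tj}-1)(z_y+z_j),\ z_j-z_y\Big\rangle .$$

Swapping the sites of $y$ and $j$ preserves $W_a$ and negates $N_a$. In particular,

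$$\Delta_a\ge0\quad\Longrightarrow\quad\Pr(m_a\ge0)\ge\tfrac12. \tag{4}$$

A *witness* for $K$ is a family of probability vectors $p_t$ with $\sum_{t,j}w_tp_{tj}m_{tj}\ge0$. The next lemma is the standard maximum-entropy reading of temperature scaling (Guo et al., 2017).

**Lemma 6** (duality)**.** *$L(K)$ is the maximum of $\sum_tw_tH(p_t)$ over witnesses for $K$, where $H$ is entropy.*

*Proof.* Gibbs' inequality gives $\ln\sum_je^{\beta m_{tj}}\ge H(p_t)+\beta\sum_jp_{tj}m_{tj}$, so no witness exceeds $L(K)$.

Let $\ell(\beta)$ be the convex objective in equation 2, and let $p_t$ be the softmax of $\beta m_t$. Then $\ell'(\beta)=\sum w_tp_{tj}m_{tj}$ and $\ell(\beta)=\sum w_tH(p_t)+\beta\ell'(\beta)$. At a minimiser, $\ell'\ge0$ and $\beta\ell'=0$, so $p$ is a witness attaining $L(K)$. If there is no minimiser, $\ell$ is decreasing and no lead is positive. The uniform distributions on $\{j:m_{tj}=0\}$ then attain $L(K)$. □

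### A.2 Part of the one-hot witness transfers to each labelling

**Theorems 1 to 3 share one construction.** Fix an optimal witness $p$ for one-hot. An *item* is a pair $a=(t,j)$ with $j\ne y_t$ and mass $\mu_a=w_tp_{tj}>0$. Its *labels* are $y_t$ and $j$. It is *positive* if $\Delta_a>0$ and *negative* if $\Delta_a<0$. The witness condition reads

$$\sum_{a\text{ negative}}\mu_a|\Delta_a|\ \le\ h:=\sum_{b\text{ positive}}\mu_b\Delta_b. \tag{5}$$

For positive $b$, put $\nu_b=\mu_b\Delta_b/h$ and $Y_b=m_b^+/\Delta_b$, where $x^+=\max(x,0)$. The *credit* of a labelling is
$$B=\sum_{b\text{ positive}}\mu_bm_b^+=h\sum_b\nu_bY_b .$$

Fix an integer $k\ge0$, and sort the rivals of each text by decreasing score. An item $(t,j)$ is *deep* if at least $k$ rivals precede $j$. Its *window* consists of the $k$ rivals just before $j$; other items have empty windows. Let $m_a^*$ be the largest lead among $j$ and its window.

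**Lemma 7** (transfer)**.** *Let $\rho\le1$. Suppose that*

*(i) every deep item with $\Delta_a\ge0$ has $\Pr(m_a^*\ge0)\ge\rho$;*

*(ii) the deep negative items have random weights $\theta_a\in[0,1]$ with $\mathbb E\theta_a\ge\rho$, whose sum $\sum_a\mu_a\theta_am_a^*$ is at least $-B$ under every labelling.*

*Then $\bar L(K)\ge\rho L_s-2\ln(k+1)$. Condition (ii) holds if, for every deep negative $a$ and positive $b$, there is a random $\theta_{ab}\in[0,1]$ with*

$$\theta_{ab}\,m_a^*\ge-|\Delta_a|Y_b,\qquad\mathbb E\theta_{ab}\ge\rho. \tag{6}$$

*Proof.* We may assume $\rho\ge0$. For all items not covered by (ii), put $\theta_a=\mathbf 1[m_a^*\ge0]$. Fix a labelling, and for each text draw three labels in turn:

- Draw $X\sim p_t$.
- If $X$ is a rival, keep it with probability $\theta_{(t,X)}$ and otherwise replace it by $y_t$. Call the result $X'$.
- If $X'$ is a rival, replace it by a fixed label attaining $m^*_{(t,X')}$. Call the result $X''$.

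The laws of $X''$ form a witness, because the deep negative items contribute at least $-B$ and the others at least $B$. The map $X'\mapsto X''$ is at most $(k+1)$-to-one, so $H(X'')\ge H(X')-\ln(k+1)$.

Let $\psi$ send the first $k$ rivals to $y_t$ and fix all other labels. Then $H(X')\ge H(\psi X')$ and $H(\psi X)\ge H(p_t)-\ln(k+1)$. By Lemma 6, it remains to show that $\mathbb E_\pi H(\psi X')\ge\rho H(\psi X)$.

Let $p_0=\Pr(\psi X=y_t)$; the case $p_0=1$ is trivial. The law of $\psi X'$ gives mass $\theta_{(t,j)}p_{tj}$ to each deep $j$. It gives mass $\bar\theta p_0+(1-\bar\theta)$ to $y_t$, where $\bar\theta$ is the $p_t$-weighted mean of the deep $\theta_{(t,j)}$. The function $\varphi(x)=-x\ln x$ is concave and vanishes at $0$ and $1$, so

$$H(\psi X')\ge\sum_{j\text{ deep}}\theta_{(t,j)}\varphi(p_{tj})+\bar\theta\varphi(p_0).$$

Every coefficient has mean at least $\rho$, which proves the bound. For the last claim, take $\theta_a=\sum_b\nu_b\theta_{ab}$ and use equation 5. If $h=0$, there are no negative items. □

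### A.3 A cycle of length at most four proves Theorem 1

Take $k=0$, so that $m_a^*=m_a$. By equation 4 and Lemma 7, it suffices to show, for negative $a$ and positive $b$, that

$$S:=m_a/|\Delta_a|+m_b/\Delta_b$$

is nonnegative with probability at least $1/4$. Indeed, $\theta_{ab}=\mathbf 1[S\ge0]$ then satisfies equation 6.

Let $\{y,j\}$ and $\{y',j'\}$ be the labels of $a$ and $b$. If the pairs are disjoint, let $\sigma$ be the cycle $(y\;y'\;j\;j')$. Otherwise let $\sigma$ be a cycle through their union. Its order is some $r\le4$.

For any labelled geometry $K$, the Gram matrix $\bar K=\sum_{i=0}^{r-1}K_{\sigma^i}$ is invariant under $\sigma$. Its block on the cycled labels is a symmetric circulant, and every other row is constant on those labels. Hence $\bar K$ is invariant under both $(y\;j)$ and $(y'\;j')$, which gives $N_a(\bar K)=N_b(\bar K)=0$. A power of $\sigma$ carries one pair to the other, so $W_a(\bar K)=W_b(\bar K)$. By linearity and equation 3,

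$$\sum_{i=0}^{r-1}S(K_{\sigma^i})=S(\bar K)=-W_a(\bar K)+W_b(\bar K)=0 .$$

The labellings split into cosets of size $r$, and each coset contains a labelling with $S\ge0$. □

### A.4 A crowd of rivals contains a cheap one, which proves Theorem 2

**Theorems 2 and 3 both use the next lemma.** It rests on two published facts. A sequence of distinct numbers with no increasing subsequence longer than $s$ and no decreasing one longer than $D$ has at most $sD$ terms (Erdős & Szekeres, 1935). The longest decreasing subsequence of a uniform permutation of $k$ elements has mean length at most $2\sqrt k$ (Vershik & Kerov, 1985; Pilpel, 1990).

**Lemma 8** (crowd)**.** *Let $s\ge1$ be an integer and $x\ge0$. Let $J$ be a set of $s^4$ rivals of a text $t$ with label $y$, all with $\Delta_{tj}\ge-x$. Condition on the sites of the labels outside $J\cup\{y\}$, and fix any point $c$. With probability at least $1-2/s$, some $j\in J$ has*

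$$m_{tj}\ge-2(1+1/s)\,x\,\|z_y-c\|^2. \tag{7}$$

*Proof.* Draw a labelling $\pi$, with sites $z_i$, and drop $t$ from the notation. For $i\in J$, let $\pi_i$ be $\pi$ with the sites of $y$ and $i$ swapped. Call $i$ *bad* if no member of $J$ satisfies equation 7 under $\pi_i$. Each $\pi_i$ is uniform, so the failure probability is the expected fraction of bad $i$.

Put $v_i=z_i-z_y$. The prediction under $\pi_i$ is $\hat y-\Delta_iv_i$. For distinct $i,j\in J$, the first equality in equation 3 gives

$$\begin{aligned}m_j(\pi_i)+m_i(\pi_j)&=2\langle\Delta_jv_j-\Delta_iv_i,\ v_j-v_i\rangle\\&=(\Delta_i+\Delta_j)\|z_i-z_j\|^2+(\Delta_j-\Delta_i)(\|v_j\|^2-\|v_i\|^2).\end{aligned}$$

Given the site of $y$, order $J$ by $\Delta$ and order its sites by distance from $z_y$, with fixed tie-breaking. The labelling matches these two orders by a uniform permutation. For two terms of an increasing subsequence, the last product above is nonnegative, so the displayed sum is at least $-2x\|z_i-z_j\|^2$. If both terms are bad, this forces $x>0$ and

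$$\|z_i-z_j\|^2>(1+1/s)\big(\|z_i-c\|^2+\|z_j-c\|^2\big).$$

Sum this over the pairs of an increasing subsequence of $q\ge2$ bad terms. Since $\sum_{i<j}\|z_i-z_j\|^2\le q\sum_i\|z_i-c\|^2$, we get $(1+1/s)(q-1)<q$, so $q\le s$. By the two facts above, the expected number of bad terms is at most $s\cdot2s^2$. Divide by $s^4$. □

*Proof of Theorem 2.* Assume $L_s>0$, and take $s=\lceil L_s\rceil$ and $k=s^4+2$. Fix a deep negative item $a$ with true label $y$, and a positive item $b$ with labels $\{y',j'\}$. Let $G$ be the event $m_a^*\ge-2(1+1/s)|\Delta_a|W_b$, and put

$$\xi=\min\{1,\ Y_b/(2W_b)\},\qquad\theta_{ab}=\tfrac{s}{s+1}\,\xi\,\mathbf 1_G,$$

with $\xi=1$ when $W_b=0$. Then $\theta_{ab}m_a^*\ge-|\Delta_a|Y_b$.

Let $F$ be the event that some $o\in\{y',j'\}\setminus\{y\}$ has $\|z_y-z_o\|^2\le W_b$. If $y\in\{y',j'\}$, it is certain. Otherwise it fails only when $y'j'$ is the strictly shortest side of the triangle on the three labels. By exchangeability, $\Pr(F)\ge2/3$.

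Swapping the sites of $y'$ and $j'$ preserves $F$ and $W_b$. By equation 3, the two values of $Y_b$ sum to at least $2W_b$, so the two values of $\xi$ sum to at least one. Hence $\mathbb E[\xi\mathbf 1_F]\ge1/3$.

Choose $s^4$ rivals in the window of $a$, avoiding $y'$ and $j'$. Apply Lemma 8 with $x=|\Delta_a|$ and $c=z_o$, for each of the at most two labels $o$. This gives $\Pr(F\setminus G)\le4/s$, and so

$$\mathbb E\theta_{ab}\ge\frac{s}{s+1}\Big(\frac13-\frac4s\Big)\ge\frac13-\frac5s .$$

Equation 4 and Lemma 7 give $\bar L\ge L_s/3-5-2\ln(s^4+3)$. Finally, $s^4+3\le(L_s+2)^4$. □

### A.5 Calibration spreads the credit over many labels, which proves Theorem 3

Put $s=\lceil L_s\rceil+2$ and $\Lambda=s^{25}$. All implied constants are absolute. Calibrated scores are probability vectors, so $|\Delta_a|\le1$.

**If $h\le\Lambda/n$, one-hot is near the Bayes loss.** Every forecast is a function of $g_t$, so calibration gives $\bar L(K)\ge\sum_tw_t\ln(1/g_{ty_t})$. For a single text, at most $2/g_y$ labels have $g_j\ge g_y/2$. Therefore

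$$\sum_je^{-(n/\Lambda)(g_y-g_j)^+}\le\frac2{g_y}+ne^{-ng_y/(2\Lambda)}\le\frac{2+2\Lambda}{g_y}.$$

By Gibbs' inequality, $H(p_t)\le\ln\frac{2+2\Lambda}{g_y}+\frac n\Lambda\sum_jp_{tj}(g_y-g_j)^+$. Averaging and using equation 5 gives $L_s\le\bar L(K)+\ln(2+2\Lambda)+1$, as required.

**If $h>\Lambda/n$, no label carries much of it.** Assume this from now on. Since $h\le1$, we have $n>\Lambda$. The items with true label $i$ have $\sum\mu_a|\Delta_a|\le1/n$. The positive items with rival $i$ have $\sum\mu_b\Delta_b\le\sum_tw_tg_{ti}=1/n$. So an item drawn from $\nu$ involves any given label with probability at most $2/\Lambda$.

**Truncation gives the geometry a single scale.** Let $R$ be the least radius of a closed ball, centred at a site, that contains at least $(1-1/s)n$ sites. Let $T$ be the sites in that ball and $c$ their centroid. Define

$$f(z)=2\|z-c\|^2\,\mathbf 1[z\in T],\qquad\tilde W_b=\min(W_b,4R^2),\qquad V=\mathbb E\tilde W_b .$$

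The number $V$ does not depend on $b$. For a uniform site $z$,

$$f\le8R^2,\qquad R^2\le sV,\qquad(1-1/s)\,\mathbb Ef(z)\le V. \tag{8}$$

The first bound holds because $c$ lies in the ball. The second holds because, by minimality of $R$, every site has at least $n/s$ others at distance at least $R$. The third follows from $V\ge n^{-2}\sum_{z,z'\in T}\|z-z'\|^2=(|T|/n)\,\mathbb Ef$.

**The credit is rarely much below $hV$.** Let $\chi_b$ be $N_b/(\Delta_bW_b)$ clipped to $[-1,1]$, and zero if $W_b=0$. By equation 3, $Y_b\ge U_b:=\tilde W_b(1+\chi_b)$. So $B\ge hU$, where $U=\sum_b\nu_bU_b$.

Draw $r=s^{10}$ independent items from $\nu$, independently of the labelling, and index them by $1,\dots,r$. By Jensen's inequality,

$$\mathbb E(U-V)^2\le\mathbb E\Big(\frac1r\sum_i(\tilde W_i-V)+\frac1r\sum_i\tilde W_i\chi_i\Big)^2 .$$

Draws in which two items share a label have probability $O(r^2/\Lambda)$ and contribute $O(R^4s^{-5})$. Fix a draw in which none do. The sites of two disjoint pairs are within total variation $O(1/n)$ of independent. Hence the first average has second moment $O(R^4(1/r+1/n))$.

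For the second average, condition on the unordered pair of sites of each item and on the sites of all other labels. This fixes every $\tilde W_i$ and leaves independent uniform orientations $\sigma_i=\pm1$. By equation 3, $\chi_i=\sigma_iF_i$, where $F_i\in[-1,1]$ is a clipped affine function of the other signs. Let $\partial_j$ denote half the difference between $\sigma_j=1$ and $\sigma_j=-1$. Then $\partial_jF_i$ has constant sign, and for $i\ne j$,

$$|\mathbb E\chi_i\chi_j|=|\mathbb E[\partial_jF_i\,\partial_iF_j]|\le\mathbb E|\partial_jF_i|=|\mathbb E\sigma_jF_i| .$$

Bessel's inequality and Cauchy–Schwarz give $\sum_j|\mathbb E\sigma_jF_i|\le\sqrt r$. So the second average has second moment $O(R^4/\sqrt r)$. Altogether, by equation 8,

$$\mathbb E(U-V)^2=O(R^4s^{-5})=O(V^2s^{-3}).$$

**The cost is rarely much above $hV$.** Let $\kappa_i$ be $h^{-1}\sum\mu_a|\Delta_a|$, summed over the negative items with true label $i$, and put $Q=\sum_i\kappa_if(z_i)$. Then $\sum_i\kappa_i\le1$ and $\kappa_i\le1/\Lambda$. Sampling without replacement makes the covariances of the $f(z_i)$ nonpositive, so $\operatorname{Var}Q\le64R^4/\Lambda$. Also $\mathbb EQ\le(1+2/s)V$ by equation 8. By Chebyshev's inequality, the event

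$$\Omega=\{U\ge(1-1/s)V,\ \ Q\le(1+3/s)V\}$$

has probability $1-O(1/s)$. If $V=0$, it is certain.

**Almost the whole witness transfers.** Take $k=s^4$. For a deep negative item with true label $y$, put

$$\theta_a=\frac{1-1/s}{(1+1/s)(1+3/s)}\ \mathbf 1\big[\Omega,\ z_y\in T,\ m_a^*\ge-(1+1/s)|\Delta_a|f(z_y)\big].$$

On $\Omega$ we have $\sum_a\mu_a\theta_am_a^*\ge-(1-1/s)hV\ge-B$, and off $\Omega$ the sum is zero. Lemma 8 with $x=|\Delta_a|$ gives $\mathbb E\theta_a\ge1-O(1/s)$. With $x=0$, it gives $\Pr(m_a^*\ge0)\ge1-2/s$ for deep items with $\Delta_a\ge0$. Lemma 7 now yields

$$\bar L\ge(1-O(1/s))L_s-2\ln(s^4+1)\ge L_s-O(\ln(L_s+2)).\qquad\square$$

### A.6 One misleading text proves Theorem 4

Write $u=\mathbf 1/n$ and $C=I-\mathbf 1\mathbf 1^\top/n$. Every task below mixes balanced parts with rational weights, so repeating texts makes it an equally weighted sample.

**Easy texts make the tasks of (a) and (c) in-sample.** For a matrix $P$ with $\mathbf 1^\top P=0$, put $M=\frac34C+P$. The *easy* text of class $y$ has score $u+Me_y$. For any set of weighted texts, put

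$$\Phi=\Big(\sum_tw_t(g_t-u),\ \ \sum_tw_t(g_t-u)(e_{y_t}-g_t)^\top\Big).$$

**Lemma 9** (realisation)**.** *Give the easy texts a fixed total weight $\eta>0$. Suppose the other texts are balanced and depend on a parameter $\delta$, with $\Phi\to0$ as $\delta\to0$. Then for small $\delta$ some $P$, tending to zero with $\delta$, makes the whole task in-sample.*

*Proof.* The easy texts contribute $\frac\eta n(M\mathbf 1,\ M(C-M)^\top)$, which at $P=0$ is $(0,\lambda C)$ with $\lambda=3\eta/(16n)$. Every value of $\Phi$ pairs a zero-sum vector with a matrix whose rows and columns sum to zero. That space has dimension $n(n-1)$, as does the space of $P$.

The derivative at zero is $P\mapsto\frac\eta n(P\mathbf 1,\ \frac14PC-\frac34CP^\top)$. In its kernel $P\mathbf 1=0$, hence $P=3P^\top$, hence $P=0$. By the inverse function theorem, some $P\to0$ makes the total $\Phi$ equal to $(0,\lambda C)$.

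Take features $x_t=g_t-u$. Given balance, $\Phi=(0,\lambda C)$ is exactly the system of normal equations for $\sum_tw_t\|e_{y_t}-v-Dx_t\|^2+\lambda\|D\|_F^2$ at $(v,D)=(u,C)$. The fitted values are therefore the $g_t$. □

**Parts (a) and (b) come from one family.** Fix $1\le k\le n-2$ and weights $\alpha+\delta+\eta=1$, and put $\varepsilon=\delta/(2n)$. The task has three parts.

- *Close texts*, of weight $\alpha$. The label $y$ is uniform and has score $\frac12+\varepsilon$. A uniform set $J$ of $k$ rivals has scores $\frac12-\varepsilon$. The other labels share the remainder, which is nonpositive, equally.
- *Special texts*, one per class, of total weight $\delta$. The text of class 1 is *misleading*: $g_1=1$, $g_2=2$, and the other labels share $-2$ equally. Every other class $y$ has $g=e_y$.
- *Easy texts*, of weight $\eta$.

Under one-hot, a close text costs at least $\ln(k+1)-4\beta\varepsilon$. The misleading text costs at least $2\beta$ and has weight $\delta/n=2\varepsilon$. Hence

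$$L_s\ge\alpha\ln(k+1). \tag{9}$$

Take the sites $\Gamma^{i/2}e_i$, $1\le i\le n$, with $\Gamma>3$. If label $\ell$ occupies site $\pi_\ell$, put $\omega_\ell=\Gamma^{\pi_\ell}$. Up to a term common to all labels, $-\|\hat y-z_\ell\|^2$ equals $\omega_\ell(2g_\ell-1)$. So a text is decoded correctly, with a strict margin, whenever its true label is the only one with score at least $\frac12$. For small $P$ this covers every text except the misleading one.

If $\pi_1>\pi_2$, then $\omega_1>3\omega_2$ and the misleading text is decoded correctly too. Thus $L(K_\pi)=0$. Reversing the scales gives zero loss when $\pi_1<\pi_2$, which is the remark closing Section 4.

If $\pi_1<\pi_2$, use $\beta=1/(\delta\omega_2\sqrt\Gamma)$ and let $\delta\to0$. The misleading text contributes at most $\frac\delta n(\ln n+3\beta\omega_2)\to3/(n\sqrt\Gamma)$. The losses of the other special texts and of the easy texts tend to zero. The loss of a close text tends to

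$$\ln\Big(1+\sum_{j\in J}\exp\Big(-\frac{\omega_y+\omega_j}{n\omega_2\sqrt\Gamma}\Big)\Big).$$

Now let $\Gamma\to\infty$. Averaging over $\pi$, $y$ and $J$ gives

$$\limsup_{\Gamma\to\infty}\limsup_{\delta\to0}\bar L\le(1-\eta)\,\mathbb E\Big[\mathbf 1[\pi_1<\pi_2]\ln\big(1+\#\{j\in J:\max(\pi_y,\pi_j)\le\pi_2\}\big)\Big]. \tag{10}$$

*Part (a).* Take $k=1$ and $\eta=\frac12$. The close scores tend to $(e_y+e_j)/2$, whose contribution to $\Phi$ is zero by symmetry. The special texts contribute $O(\delta)$. So Lemma 9 applies. Conditioning on $\pi_2=r$, the expectation in equation 10 is

$$\ln2\sum_{r=1}^n\frac1n\cdot\frac{r-1}{n-1}\cdot\frac{r(r-1)}{n(n-1)}=q_n\ln2 .$$

Compare this with equation 9, where $\alpha\to1-\eta$.

*Part (b).* Take $k=\lfloor n/2\rfloor$ and $\eta=0$. All scores lie in $[-2,2]$, and equation 9 gives $L_s>\ln(n/2)$ for small $\delta$. The expectation in equation 10 is at most

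$$\Pr(\pi_1<\pi_2,\ \pi_y\le\pi_2)\,\ln(k+1)=\frac{n+1}{3n}\ln(k+1).$$

Since $k+1\le3n/4$, we have $(1+\frac1n)\ln(k+1)\le\ln n-\ln\frac43+\frac3{4e}<\ln n$.

**Part (c) needs only a perturbation of the simplex.** Let $\vartheta_1,\dots,\vartheta_n$ be equally spaced angles on the circle, and put $K_{ij}=C_{ij}+\gamma\cos(\vartheta_i-\vartheta_j)$ with $\gamma>0$ small. This Gram matrix is centred and has constant diagonal, so labels are ranked by the entries of $K_\pi g$.

Replace the close scores by $u+\varepsilon(e_y-u)$, and the misleading score by $u+C(e_1+(1+\kappa)e_2+\frac12e_3)$ with $\kappa>0$. Take $\varepsilon=\delta\kappa/n$, $\eta=1/n$ and $\delta\le1/n$. Lemma 9 applies for small $\delta$. Under one-hot, a close text costs at least $\ln n-2\beta\varepsilon$ and the misleading text at least $2\beta\kappa$. Hence $L_s\ge(1-2/n)\ln n$.

Each row of $K_\pi$ has its unique maximum on the diagonal. So for small $P$, every text except the misleading one is decoded correctly under every labelling. On the misleading text, label 1 beats every label $\ell\ge3$ when $\gamma$ and $\kappa$ are small. Writing $K$ for $K_\pi$,

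$$(Kg)_1-(Kg)_2=\tfrac12(K_{31}-K_{32})-\kappa(K_{22}-K_{12}).$$

Choose $\kappa$, before $\delta$, so small that this is positive whenever $K_{31}>K_{32}$. Those labellings have loss zero. Given the sites of labels 1 and 3, at most one site for label 2 gives $K_{31}=K_{32}$. By symmetry, then, $K_{31}>K_{32}$ has probability at least $\frac12-\frac1{2(n-2)}$. Every other labelling has loss at most $\ln n$, so $\bar L\le\big(\frac12+\frac1{2(n-2)}\big)\ln n$. □

## B RELATED WORK: THREE LITERATURES, AND THE TOOLS BORROWED

**The closest result is the fixed-temperature ceiling.** The fibre mean, the rent and the ceiling are due to Anonymous (2026), whose proof applies Jensen's inequality to a group average. That step is unavailable once the temperature depends on the labelling. We know of no earlier comparison with one-hot in that case, with any constant.

**Work on output codes compares them with one-versus-all by accuracy.** Rifkin & Klautau (2004) defend one-versus-all empirically, and Evron et al. (2023) measure the effect of the codeword assignment. Daniely et al. (2012) prove that short codes with a random assignment have large approximation error when the classes are many. Zhang & Scott (2023) bound excess risk through the coherence of a label embedding. Our bounds concern log loss and place no condition on code length or coherence.

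**Temperature scaling and mismatched decoding supply the dual problem.** Guo et al. (2017) derive temperature scaling from maximum entropy, and Mattei & Loureiro (2026) describe it as an information projection. For balanced tasks, $\ln n-L(K)$ is the generalised mutual information of a mismatched decoder. Scarlett et al. (2020) record that this quantity is not concave in the input distribution. Theorems 1 to 4 measure its failure of concavity in the decoding metric, along a fibre.

**The combinatorial tools are classical.** Finding a good permutation in each small family with the right average follows Katona (1972), and Gutin & Yeo (2002) use such averaging for quadratic assignment. The $\sqrt r$ estimate in Appendix A.5 is the usual bound on the total influence of a monotone function (O'Donnell, 2014). The steps specific to this paper are the transfer of the witness, its reduction to four labels, and the link in Lemma 8 between distance decoding and monotone subsequences.
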